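# Loss of Locality in the Decimation of Isotropic Nearest-Neighbor Markov Random Fields with Finite State Space

Claude

*Autonomous unpublished manuscript*

**Abstract:** Pérez and Heitz showed that subsampling a Markov random field (MRF) destroys its locality, provided that the potentials of the restricted field satisfy two non-cancellation conditions. We establish loss of locality without these conditions. We consider nearest-neighbor fields on $\mathbb Z^d$ with a finite state space, whose edges all carry the same symmetric weight matrix, with positive entries and rank at least two. In the plane, we show that no Gibbs measure of such a model has a finite-range Markov restriction to a nonzero sublattice with the symmetries of the square, apart from $\mathbb Z^2$ and the quincunx lattice. For $d\ge3$ the same holds for decimation by any even factor. On large finite cubes, the degree of almost every site in the minimal graph then tends to infinity, and every Markovian approximation of fixed range has a Kullback–Leibler error proportional to the number of sites. No assumption is made on the temperature or on the sign of the interaction.

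**Key-words:** Markov random fields, restriction, subsampling, minimal graph, reflection positivity, multiresolution analysis.

## 1 Introduction

A multiresolution algorithm based on an MRF needs a tractable description of the field on a coarser grid. Pérez and Heitz [14] studied this question through the restriction $X_A$ of a field $X$ to a subset $A$ of its sites. They proved that $X_A$ is Markovian on the graph joining two sites whenever some path between them has no interior site in $A$. They also proved that this graph is minimal under two conditions, (H1) and (H2) [14, Theorems 2 and 3]. For the usual decimations the graph is complete, so locality is lost under (H1) and (H2).

These conditions concern the potentials obtained *after* the discarded variables have been summed out, and they essentially assume that no long-range interaction cancels. Whether cancellations can keep a nontrivial model local is left open.

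Several works bear on this question. Jeng [10] and Lakshmanan and Derin [12] examined periodic subsampling and the Gaussian case. Yeung *et al.* [15] proved that the graph of [14] is the smallest one valid for all fields at once. Cancellations are excluded for almost every choice of freely varying potentials [13], and for totally positive fields with full support by the faithfulness theorem of Fallat *et al.* [7]. These results cover neither a given general model nor estimates uniform in the volume. In infinite volume, decimated measures are known to be non-Gibbsian, hence non-Markovian, for particular models and parameter ranges, such as low-temperature Ising models [6] and certain Potts models [5].

We treat the whole class of finite-state nearest-neighbor models having a single symmetric weight matrix with positive entries, excluding only independent variables. The restrictions considered are all decimations and all quincunx subsamplings iterated at least twice in dimension two, and decimations by an even factor in higher dimensions. For these we prove that:

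- no Gibbs measure, translation invariant or not, has a Markovian restriction of finite range (Theorem 1);
- on a cube of side $\ell$ with any boundary condition, all but $O(\ell^{d-1})$ retained sites have a neighbor beyond any fixed distance, and the proportion of sites of bounded degree tends to zero (Theorem 2);
- every MRF of fixed range is at Kullback–Leibler distance of order $\ell^d$ from the restriction (Theorem 2).

We do not claim that every pair of retained sites is adjacent. What we make unconditional is the loss of locality that [14] deduces from minimality.

The main tool is reflection positivity [9, 1], used in both axial and diagonal mirrors. Proposition 3 is a spatial relative of the theorem of Burke and Rosenblatt on functions of reversible chains [3]. The entropy comparison of Gibbs measures follows the idea of the first fundamental theorem of van Enter, Fernández and Sokal [6].

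Section 2 fixes the setting, Section 3 proves the infinite-volume theorem, and Section 4 gives the consequences for finite lattices. Three auxiliary lemmas are proved in the appendices.

## 2 Markov Random Fields on Lattices

### 2.1 Definitions

Let $d\ge2$, let $\Lambda$ be a finite set, and let $w:\Lambda\to(0,\infty)$ and $W:\Lambda^2\to(0,\infty)$, with $W$ symmetric. On a finite set $S\subset\mathbb Z^d$ consider the distribution

$$P(x)\ \propto\ \prod_{s\in S}w(x_s)\prod_{\{s,t\}}W(x_s,x_t).\tag{1}$$

The second product runs over the nearest-neighbor edges meeting $S$. Each site outside $S$ is either given a fixed value or deleted. A *Gibbs field on $S$* is a mixture of such distributions. A *Gibbs measure* is a probability on $\Lambda^{\mathbb Z^d}$ whose conditional distributions on finite sets are given by (1). If $W$ has rank one, the variables are independent.

We write $J\perp K\mid C$ when $X_J$ and $X_K$ are conditionally independent given $X_C$. We write $\mu_J(\cdot\mid U)$ for the conditional law of $X_J$ given $X_U$ under $\mu$. A *function of $U$* is a bounded measurable function of $x_U$. It is *local* if it involves finitely many sites. Distances are taken in the sup norm.

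Single-site conditional probabilities are bounded below by some $\eta>0$. Hence Gibbs measures have full support, and changing one coordinate preserves null sets. We use two consequences.

**(F1)** Continuous functions that agree almost surely agree everywhere. A continuous function almost surely equal to a function of $U$ does not depend on any coordinate outside $U$. By continuity, independence of each single coordinate outside $U$ makes it a function of $U$.

**(F2)** Let $s,t\notin C$ be lattice neighbors, and suppose $C$ contains all the other lattice neighbors of $t$. If $s\perp t\mid C$, then $W$ has rank one. Indeed, the law of $X_t$ given $X_s=x$ and $X_C$ is proportional to $W(x,\cdot)$ times a positive function determined by $X_C$.

Throughout, $A$ is one of the sublattices

$$b\mathbb Z^d,\qquad\text{or, for }d=2,\qquad bD,\quad D=\{s\in\mathbb Z^2: s_1+s_2\text{ even}\}.$$

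Here $D$ is the quincunx lattice.

**Definition 1.** A finite set $N\subset A\setminus\{0\}$ is a *neighborhood of $X_A$ under $\mu$* if, for every $s\in A$, the law $\mu_s(\cdot\mid A\setminus s)$ is almost surely a function of $s+N$. We call $X_A$ *local* if it has a neighborhood.

If $\mu$ is translation invariant, this law is given by a single positive kernel $\gamma(\cdot\mid X_{s+N})$, which serves for all cosets of $A$. Lemma 1 in Appendix A yields the following transfer principle.

**(T)** A neighborhood of $X_A$ under one Gibbs measure is a neighborhood under every translation-invariant Gibbs measure.

### 2.2 Reflection Positive Measures

The linear forms $u(s)=\pm s_i$ are called *axial*, and the forms $u(s)=\pm s_1\pm s_2$ are called *diagonal*. The level sets of $u$ are its *walls*. Let $\delta\in\mathbb Z^d$ be the normal vector with $u(\delta)=2$, and let $\theta s=s-u(s)\delta$ be the reflection in $\{u=0\}$. The reflection in any wall that meets $A$ preserves $A$.

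**Definition 2.** A Gibbs measure $\nu$ is *$u$-positive* if it is invariant under translations and under $\theta$, and $\nu(f\cdot\theta f)\ge0$ for every function $f$ of $\{u\ge0\}$.

The constructions of this subsection are standard [9, 1].

**Proposition 1.** *There is a Gibbs measure $\mu^{\rm ax}$ that is positive for all axial forms, and a Gibbs measure $\mu^{\rm dg}$ that is positive for all diagonal forms.*

**Proof.** Consider the model on the torus $\mathbb Z^d/\Gamma$. In the axial case take $\Gamma=2\ell\mathbb Z^d$. In the diagonal case let $\Gamma$ be generated by $\ell(e_1\pm e_2)$ and $\ell e_i$, $i\ge3$.

The form $u$ is defined modulo $2\ell$. The reflection $\theta$ fixes the walls $u=0$ and $u=\ell$ pointwise and exchanges the two remaining halves. Given the two walls, the halves are independent and have mirror-image laws. So $f\cdot\theta f$ has nonnegative mean for local $f$ and large $\ell$. Take a limit point as $\ell\to\infty$, and extend to all $f$ by $L^2$ approximation. ■

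For a $u$-positive $\nu$, the form $\langle f,g\rangle=\nu(f\cdot\theta g)$ on functions of $\{u\ge0\}$ defines a Hilbert space $\mathcal H$ after quotient and completion. Let $\tau_t$ be the shift taking functions of $U$ to functions of $U+t$.

**(P1)** By Cauchy–Schwarz, $f=0$ in $\mathcal H$ if and only if $\nu(fh)=0$ for all functions $h$ of $\{u\le0\}$.

**(P2)** Multiplication by the indicator of an event on $\{u=0\}$ is an orthogonal projection.

**(P3)** For $u(t)\ge0$, the shift $\tau_t$ is a contraction with adjoint $\tau_{-\theta t}$. The operator $\Delta=\tau_\delta$ satisfies $0\le\Delta\le1$, and functions of $\{u\ge1\}$ are orthogonal to $\ker\Delta$.

In (P3), the formula for the adjoint follows from invariance. Iterating $\|\Delta f\|^2\le\|f\|\,\|\Delta^2f\|$, with $\|\Delta^nf\|\le\sup|f|$, gives $\|\Delta\|\le1$. We have $\tau_t^*\tau_t=\Delta^{u(t)}$, so $\tau_t$ is a contraction. The remaining assertions follow from $\Delta=\tau_e\tau_e^*$ when $u(e)=1$.

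## 3 Restriction to a Sublattice

### 3.1 Conditioning on Half-Spaces

In this subsection $\nu$ is $u$-positive. We first show that a local conditional law is unchanged when a distant half-space is revealed.

**Proposition 2.** *Let $\theta'$ be the reflection in $\{u=m\}$. Let $J$ and $N$ be finite subsets of $\{u\ge m\}$, and let $U\supset N$ be disjoint from $J$. Suppose that $\nu_J(\cdot\mid U)=\kappa(\cdot\mid X_N)$ and that $\theta'$ maps $(U\cup J)\cap\{u\ge m\}$ into $U$. Then*
$$\nu_J(\cdot\mid U\cup\{u\le m\})=\kappa(\cdot\mid X_N).$$

**Proof.** Let $G=(\mathbf 1_{X_J=z}-\kappa(z\mid X_N))\,h$, where $h$ is a function of $U\cap\{u\ge m\}$. Then $\theta'G$ is a function of $U$, so $\nu(G\cdot\theta'G)=0$. By (P1), translated, $\nu(Gh')=0$ for all functions $h'$ of $\{u\le m\}$. The products $hh'$ generate the required $\sigma$-algebra. ■

In particular, suppose $N$ is a neighborhood of $X_A$ and the wall $\{u=m\}$ meets $A$. If $s\in A$, $u(s)>m$ and $s+N\subset\{u\ge m\}$, then

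$$\nu_s\bigl(\cdot\mid (A\setminus s)\cup\{u\le m\}\bigr)=\gamma(\cdot\mid X_{s+N}).\tag{2}$$

Next, the half-space can be brought up to the nearest layer of $A$.

**Proposition 3.** *Suppose $A=(A\cap\{u=0\})+\mathbb Zt_0$, where $t_0=a\delta/2$ and $a\ge1$. Let $J\subset\{u=0\}$ and $N\subset A\setminus J$ be finite, and let $U\supset A\setminus J$ be disjoint from $J$. Assume that (a) $a$ is even, or (b) $U=A$. If*
$$\nu_J(\cdot\mid U\cup\{u\le-Ka\})=\kappa(\cdot\mid X_N)$$
*holds for some $K\ge1$, then it holds for $K=1$.*

**Proof.** Enlarging $K$ and $N$, we may assume that $K\ge2$ and $N=\bigcup_{|k|\le K}(F+kt_0)\setminus J$, with $F\subset A\cap\{u=0\}$ finite.

Fix a configuration $y$ on $N\cap\{u\ge-a\}$, and write $y_k$ for the pattern on $F-kt_0$. Extend $y$ to a configuration $\hat y$ on $N$ by setting, for $k\ge2$, $y_k=y_1$ in case (a) and $y_k=y_{k-2}$ in case (b). Let $\Pi_k$ be multiplication by $\mathbf 1_{X_F=y_k}$, and let $E=\tau_{t_0}$, which is self-adjoint. For a function $h$ of $U\cap\{u>-a\}$, put

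$$f=\bigl(\mathbf 1_{X_J=z}-\kappa(z\mid\hat y)\bigr)\,\mathbf 1_{X=y\text{ on }N\cap\{u\ge0\}}\;h,\qquad g=\Pi_1\tau_{t_0}f .$$

Note that $\tau_{t_0}f$ is a function of $\{u\ge1\}$. By hypothesis, $f\prod_{k=1}^K\mathbf 1_{X_{F-kt_0}=y_k}$ has zero mean against all functions of $\{u\le-Ka\}$. Translating by $Kt_0$ and using (P1), we obtain

$$\Pi_KE\,\Pi_{K-1}E\cdots\Pi_2E\,g=0.\tag{3}$$

In case (a), (3) reads $(\Pi_1E\Pi_1)^{K-1}g=0$. Self-adjointness gives $\Pi_1Eg=0$, so $\langle g,\Delta^{a/2}g\rangle=0$ and $g\in\ker\Delta$. By (P3), $\|g\|^2=\langle g,\tau_{t_0}f\rangle=0$.

In case (b), $f$ is itself a function of $\{u\ge0\}$, and $g=Mf$ with $M=\Pi_1E\Pi_0$. By (3), an alternating product $\cdots MM^*M$ annihilates $f$. Hence a power of $M^*M$ does, and $g=Mf=0$.

In both cases, (P1) shows that $\nu_J(z\mid U\cup\{u\le-a\})=\kappa(z\mid\hat y)$ on the event that $X$ agrees with $y$. This conditional law is therefore a function of $N$. So it equals $\nu_J(z\mid N)=\kappa(z\mid X_N)$. ■

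The following statement replaces the global Markov property, which may fail for Gibbs measures [11]. For a total order $\prec$ on $\mathbb Z^d$, write $P_t=\{s:s\prec t\}$.

**Proposition 4.** *Let $N$ be a neighborhood of $X_A$, with $|u|\le r$ on $N$ and $r\ge1$. Let $\prec$ be a total order invariant under translations by $A$. Suppose that $t\notin A$, $u(t)\le0$ and*
$$A\cap\{u<r\}\ \subset\ P_t\ \subset\ \{u\le0\}\cup(A\cap\{u<r\}).$$
*Then $t\perp A\cap\{u\ge r\}\mid P_t$.*

**Proof.** Let $Z=A\cap\{u\ge r\}$ and $Z_0=Z\cap B$, with $B\ni t$ finite. The conditional law of $X_{Z_0}$ given $(A\setminus Z_0)\cup\{u\le0\}$ is positive, and by (2) its single-site conditionals are given by $\gamma$. A positive distribution on a finite product is determined by its single-site conditionals [2]. So this law is a function of $A\setminus Z_0$, a set contained in $P_t\cup(Z\setminus Z_0)$.

Hence $t\perp Z_0\mid P_t\cup(Z\setminus Z_0)$. The chain rule for mutual information gives

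$$I(X_t;X_Z\mid X_{P_t})=I(X_t;X_{Z\setminus Z_0}\mid X_{P_t})\le I(X_t;X_{B^c}\mid X_{P_t}).$$

The infimum of the right side over $B$ is zero, by Lemma 2 in Appendix A. ■

Both branches of the main proof end with the next criterion.

**Proposition 5.** *Let $C\subset\{u\ge0\}\setminus\{0\}$, with equality if $u$ is diagonal. If $0\perp\{u\le-r\}\mid C$ for some $r\ge1$, then $W$ has rank one.*

**Proof.** Let $G=(\mathbf 1_{X_0=z}-\nu_0(z\mid C))\,h$, with $h$ a function of $C$. By (P1), $\Delta^rG=0$, so $G\in\ker\Delta$. By (P3), $\nu(Gh')=0$ for all functions $h'$ of $\{u\le-1\}$. Thus $0\perp\{u\le-1\}\mid C$.

A lattice neighbor $t$ of $0$ with $u(t)=-1$ has all its other neighbors in $C\cup\{u\le-1\}$. Apply (F2), conditioning on this set with $t$ removed. ■

### 3.2 Nonlocality of the Restricted Field

**Theorem 1.** *Let $\Lambda$ be finite, and let $W$ be symmetric, with positive entries and rank at least two. Suppose that either*

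- *$d=2$, $b\ge2$, and $A=b\mathbb Z^2$ or $A=bD$; or*
- *$d\ge3$ and $A=b\mathbb Z^d$ with $b\ge2$ even.*

*Then there is no Gibbs measure under which $X_A$ is local.*

We assume that $X_A$ has a neighborhood $N$ under some Gibbs measure, and show that $W$ has rank one. By (T), $N$ is a neighborhood under both $\mu^{\rm ax}$ and $\mu^{\rm dg}$. Below, $\gamma$ denotes the kernel of the measure in use.

#### 3.2.1 Proof for $A=b\mathbb Z^d$ with $b$ even and $d\ge2$

*Step 1: reduction to nearest neighbors.* Work under $\mu^{\rm ax}$. For each axial $u$, equation (2) with a distant wall and Proposition 3(a) show that the law of $X_0$ given $U=(A\setminus0)\cup\{u\le-b\}$ is $\gamma$.

Let $u'$ be an axial form in another coordinate. The set $U\cup\{0\}$ is invariant under reflection in $\{u'=-Kb\}$. So Propositions 2 and 3(a) apply again, and

$$\mu^{\rm ax}_0\bigl(\cdot\mid(A\setminus0)\cup\{u\le-b\}\cup\{u'\le-b\}\bigr)=\gamma(\cdot\mid X_N).\tag{4}$$

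Put $N_1=\{\pm be_i:1\le i\le d\}$, and let $t\in N\setminus N_1$. Then $t$ has two nonzero coordinates, or one coordinate of modulus at least $2b$. We can therefore choose $u,u'$ so that $\{u\le-b\}\cup\{u'\le-b\}$ contains $t$ and all its lattice neighbors. By the Markov property of $X$, the site $t$ can be dropped from the conditioning in (4). By (F1), $\gamma$ does not depend on $x_t$.

Thus $N_1$ is a neighborhood under $\mu^{\rm ax}$, and by (T) also under $\mu^{\rm dg}$.

*Step 2: removal of one neighbor.* Work under $\nu=\mu^{\rm dg}$, with $u=s_1+s_2$ and $\delta=e_1+e_2$. Let

$$t=\tfrac b2(e_1-e_2),\qquad A'=A+t,\qquad Z=A\cap\{u\ge b\},\qquad Z'=A'\cap\{u\ge b\}.$$

Order the sites lexicographically by $(u(s),\mathbf 1_{A'}(s),s_1,\dots,s_d)$. Proposition 4 with $r=b$ gives $t\perp Z\mid P_t$.

Let $k=(\mathbf 1_{X_t=z}-\nu_t(z\mid P_t))\,h$, with $h$ a function of $P_t$, and let $f$ be a function of $Z'$. For $j\ge0$ we have $Z'+(b/2+jb)\delta\subset Z$, and therefore

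$$\langle\theta k,\Delta^{b/2+jb}f\rangle=0 .$$

Let $\rho$ be the signed spectral measure of $\Delta$ for the pair $(\theta k,f)$. The measure $\lambda^{b/2}\rho(d\lambda)$ annihilates the polynomials in $\lambda^b$, which are dense in $C[0,1]$. So $\rho$ is carried by $\{0\}$. Since $f$ is orthogonal to $\ker\Delta$, we get $\rho=0$ and $\nu(kf)=0$. This proves

$$t\perp Z'\mid P_t.\tag{5}$$

Take $s=t+be_2\in Z'$. Its neighbors in $A'$ are $t$, the site $t+be_2-be_1\in P_t$, and sites of $Z'$. By (2) for the coset $A'$, the law of $X_s$ given $\{t\}\cup P_t\cup(Z'\setminus s)$ is $\gamma$. By (5), this law does not depend on $X_t$. Hence $N_2=N_1\setminus\{-be_2\}$ is a neighborhood.

*Step 3: conclusion.* By (T), $N_2$ is a neighborhood under $\mu^{\rm ax}$. It lies in $\{s_2\ge0\}$, and (2) gives $0\perp\{s_2\le-b\}\mid N_2$. By Proposition 5, $W$ has rank one. ■

#### 3.2.2 Proof for the remaining planar lattices

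The two remaining families are treated together, with the following notation.

| $A$ | $u$ | $v$ | $a$ | $e$ | $\mu$ | $\nu$ |
|---|---|---|---|---|---|---|
| $b\mathbb Z^2$, $b\ge3$ odd | $s_2$ | $s_1$ | $b$ | $e_2$ | $\mu^{\rm ax}$ | $\mu^{\rm dg}$ |
| $bD$, $b\ge2$ | $s_1+s_2$ | $s_1-s_2$ | $2b$ | $e_1+e_2$ | $\mu^{\rm dg}$ | $\mu^{\rm ax}$ |

In both cases $a\ge3$ and $A=\{u\in a\mathbb Z,\ v\in a\mathbb Z\}$. The measure $\mu$ is positive for $\pm u$ and $\pm v$, and $\nu$ is positive for the form proportional to $u+v$. Let

$$L=A+\mathbb Ze=\{v\in a\mathbb Z\},$$

a union of parallel lines. Fix a positive $r\in a\mathbb Z$ with $|u|\le r$ on $N$.

*Step 1: from the lattice to the lines.* Consider the space $\mathcal H$ of $\mu$ and $u$. The shift $T=\tau_e$ is a self-adjoint contraction. Since $b$ is odd or $T=\Delta\ge0$, it is a norm limit of polynomials in $T^b$.

Let $\mathcal K$ be the closed span of the local functions of $A\cap\{u\ge0\}$. This space is invariant under $T^b$, hence under $T$. It is also invariant under multiplication by local functions $f_i$ of $A\cap\{u=0\}$. So it contains all vectors $f_0Tf_1\cdots Tf_n$, and these span the local functions of $L\cap\{u\ge0\}$.

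After translation, this has the following meaning. A function of $\{u\le r\}$ with zero mean against all functions of $A\cap\{u\ge r\}$ has zero mean against all functions of $L\cap\{u\ge r\}$.

Order the sites lexicographically by $(u(s)-r\mathbf 1_A(s),\,v(s),\,u(s))$. For a site $t$ with $u(t)=-1$,

$$P_t=\{u\le-2\}\cup\{u=-1,\ v<v(t)\}\cup(A\cap\{u<r\}).$$

Apply Proposition 4, and then the preceding observation to $(\mathbf 1_{X_t=z}-\mu_t(z\mid P_t))h$, with $h$ a function of $P_t$. We obtain

$$t\perp L\cap\{u\ge r\}\mid P_t\qquad\text{under }\mu.\tag{6}$$

*Step 2: conditional laws on the lines.* We claim that for every finite $J\subset L\setminus A$ there are an integer $n$ and a kernel $\kappa_J$, depending on finitely many sites of $A$, such that

$$\lambda_J(\cdot\mid A\cup\{u\le-n\})=\kappa_J\qquad\text{for every Gibbs measure }\lambda.\tag{7}$$

After a translation by a vector of $A$, assume $J\subset\{r\le u\le m-r\}$ with $m\in2a\mathbb Z$. Put

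$$L^+=L\cap\{u>m\},\qquad L^-=L\cap\{u<0\},\qquad U_j=\{u\le-j\}\cup A\cup L^+\quad(j=1,2).$$

The complement of $U_j$ meets each line of $L$ in a bounded number of sites. By Lemma 3 in Appendix B, the law of $X_J$ given $U_j$ has a continuous version $p_j$, common to all Gibbs measures.

By (6), the law $\mu_J(\cdot\mid P_t\cup A\cup L^+)$ is unchanged when $t$ is added to the conditioning. It is therefore the same for all $t$ in the row $\{u=-1\}$. It tends to $p_1$ as $v(t)\to+\infty$, by martingale convergence, and to $p_2$ as $v(t)\to-\infty$, by Lemma 3. So $p_1=p_2$ everywhere.

Now $p_2$ does not involve the row $\{u=-1\}$, and by Lemma 3, $p_1$ does not involve $\{u\le-2\}$. Hence $p_1$ is a function of $A\cup L^+$.

By the symmetry $u\mapsto m-u$, the law of $X_J$ given $\{u>m\}\cup A\cup L^-$ is likewise a continuous function of $A\cup L^-$. Both functions are versions of $\mu_J(\cdot\mid A\cup L^+\cup L^-)$. They therefore coincide and define a continuous function $\kappa_J$ of $A$ alone. This gives (7).

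It remains to see that $\kappa_J$ is local. If $s\in A$ is far enough from $J$, some wall of $u$ or $v$ meeting $A$ separates $J$ from $\{s\}\cup(s+N)$. Then (2) gives $s\perp J\mid A\setminus s$ under $\mu$. By (F1), $\kappa_J$ depends on finitely many sites.

*Step 3: change of direction.* Let $J\subset\{v=0\}\setminus A$ be finite. For $m'\in a\mathbb Z$, the reflection in $\{u+v=-m'\}$ is

$$\vartheta:(u,v)\mapsto(-m'-v,\,-m'-u),$$

and it preserves $A$. For large $m'$ we have $\vartheta J\subset\{u\le-n\}$. By (7) and Proposition 2, applied to $\nu$ with $U=A\cup\vartheta J$,

$$\nu_J(\cdot\mid A\cup\{u+v\le-m'\})=\kappa_J .$$

Let $J'\subset L\setminus A$ be the mirror image of $J$ in $\{v=-Ka\}$. For large $K$ it lies in $\{u+v\le-m'\}$. Hence $\kappa_{J\cup J'}=\kappa_J\otimes\kappa_{J'}$ holds $\nu$-almost surely, and so everywhere.

These kernels are common to all Gibbs measures, so $\mu_J(\cdot\mid A\cup J')=\kappa_J$. Propositions 2 and 3(b), applied to $\mu$ and $v$, now give $\mu_J(\cdot\mid A\cup\{v\le-a\})=\kappa_J$. Write $L_0=\{v=0\}$ and $H=\{v\le-a\}$. Since $J$ was arbitrary,

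$$L_0\setminus A\ \perp\ H\setminus A\ \mid\ A\qquad\text{under }\mu.\tag{8}$$

*Step 4: no interaction crosses a strip.* Let $t\in\{v=-a\}$. By Lemma 3, the law of $X_t$ given $\{v\ge0\}\cup(H\setminus t)$ has a continuous version $\pi_t$ involving only $L_0\cup(H\setminus t)$. It is thus also a version of the law of $X_t$ given $(A\cup L_0\cup H)\setminus t$.

We show that $\pi_t$ does not depend on $x_s$, for any $s\in L_0$. This assertion is unchanged when $s$ and $t$ are translated together by a multiple of $e$. On each of the two lines, the sites of $A$ form one residue class modulo $be$.

- If $b\ge3$, we can arrange that $s,t\notin A$.
- If $b=2$, we arrange that $t\notin A$. If then $s\in A$, equation (2) and Proposition 3(a), with $a=4$, give $s\perp H\setminus A\mid A\setminus s$.

In every case, (8) yields $(L_0\setminus A)\cup\{s\}\perp H\setminus A\mid A\setminus s$. Consequently

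$$s\perp t\mid(A\cup L_0\cup H)\setminus\{s,t\},$$

which proves the assertion.

By (F1), $\pi_t$ is a function of $H\setminus t$, that is, $t\perp\{v\ge0\}\mid H\setminus t$. Proposition 5, for the form $-v$ and with the origin moved to $t$, shows that $W$ has rank one. ■

## 4 Consequences and Applications

### 4.1 Minimal Graphs on Finite Lattices

We return to the finite setting of [14]. In the *minimal graph* of a positive field, the neighbors of a site are the sites on which its full conditional law depends. An MRF has *range $R$* if the full conditional law at each site depends only on sites within distance $R$. No homogeneity is required of it.

**Theorem 2.** *Let $W$, $d$ and $A$ be as in Theorem 1. Let $P$ be any Gibbs field on a cube $S$ of side $\ell$, and let $P_A$ be its restriction to $A\cap S$. The following hold uniformly in $P$ and in the position of $S$.*

1. *For every $R$, all but $O(\ell^{d-1})$ sites of $A\cap S$ have a neighbor at distance greater than $R$ in the minimal graph of $P_A$.*
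2. *For every $q$, the proportion of sites of degree at most $q$ in this graph tends to zero as $\ell\to\infty$.*
3. *For every $R$ there are $c>0$ and $\ell_0$ such that, for $\ell\ge\ell_0$, every MRF $Q$ of range $R$ on $A\cap S$ satisfies*
$$\mathrm{KL}(P_A\,\|\,Q)\ \ge\ c\,|A\cap S|.$$

*The constants depend only on $w$, $W$, $A$ and $R$.*

**Proof.** Let $N=\{t\in A:0<|t|\le R\}$. By Theorem 1, it is not a neighborhood under $\mu^{\rm ax}$.

Let $B\subset S$ be a cube of side $m$, and condition $P$ on a configuration of $A\cap(S\setminus B)$. The resulting law on $B$ is a Gibbs field. Suppose $s\in A\cap B$ has no neighbor in $B$ at distance greater than $R$ in the minimal graph of $P_A$. Then, for this Gibbs field, the law of $X_s$ given $(A\cap B)\setminus s$ depends only on $s+N$. By Lemma 1, there are at most $C_Rm^{d-1}$ such sites. Taking $B=S$ proves (1).

For (2), fix $\varepsilon>0$. Choose integers $0=R_0<R_1<\dots<R_{q+1}$ with $C_{R_j}\le\varepsilon R_{j+1}$. For each $j\le q$, tile $S$ by cubes of side $R_{j+1}$, leaving out $O(\ell^{d-1})$ sites. All but $\varepsilon\ell^d+O(\ell^{d-1})$ sites of $A\cap S$ then have a neighbor at a distance in $(R_j,R_{j+1}]$. These $q+1$ intervals are disjoint. So at most $(q+1)\varepsilon\ell^d+O(\ell^{d-1})$ sites have degree at most $q$, which proves (2).

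For (3), let $B_n=[-n,n]^d$. We claim that there are $n$ and $c'>0$ such that every Gibbs field on $B_n$ has a site $s\in A\cap B_n$ with $s+N\subset B_n$ and

$$I\bigl(X_s;X_{(A\cap B_n)\setminus s}\mid X_{s+N}\bigr)\ge c'.\tag{9}$$

Otherwise, choose for each $n$ a Gibbs field on $B_n$ for which all these quantities are below $1/n$. A limit point is a Gibbs measure with $I(X_s;X_M\mid X_{s+N})=0$ for all $s\in A$ and all finite $M\subset A\setminus s$. This contradicts Theorem 1.

For large $\ell$, the cube $S$ contains at least $c''\ell^d$ disjoint translates of $B_n$ by vectors of $A$. Select a site satisfying (9) in each. If $Q$ is positive, inequality (10) of Appendix A gives $\mathrm{KL}(P_A\|Q)\ge c'c''\ell^d$. If $Q$ is not positive, the divergence is infinite. ■

The order of growth in (3) is optimal, since the uniform $Q$ has divergence at most $|A\cap S|\log|\Lambda|$. The constant $c$ comes from compactness and is not explicit.

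### 4.2 Symmetric Subsampling Schemes in the Plane

**Corollary 1.** *Let $d=2$, and let $A$ be a nonzero sublattice invariant under the eight symmetries of the square. Under any Gibbs measure of the model (1), $X_A$ is local if and only if $A=\mathbb Z^2$, $A=D$, or $W$ has rank one.*

**Proof.** Such an $A$ is an ideal of $\mathbb Z[i]$ stable under conjugation. It is therefore generated by $b$ or $b(1+i)$ for some integer $b\ge1$, so it equals $b\mathbb Z^2$ or $bD$. Theorem 1 covers $b\ge2$ when $W$ has rank at least two. For $A=D$, the discarded sites are pairwise nonadjacent, and summing them out gives an 8-neighborhood field [14, §4.1.1]. The other cases are immediate. ■

Thus, for a model (1) with dependent variables, a quincunx pyramid keeps locality at its first subsampling and at no later one.

### 4.3 Role of the Assumptions

Each of the following planar models violates one assumption and stays local under every decimation. In the first two, $x=(\sigma,\tau)\in\{\pm1\}^2$.

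- *Different matrices in the two directions.* Take the weight $e^{\beta\sigma\sigma'}$ horizontally and $e^{\beta\tau\tau'}$ vertically. The field consists of independent Markov chains, and its restriction to $b\mathbb Z^2$ is a nearest-neighbor field.
- *A nonsymmetric matrix.* Take the weight $e^{\beta\tau_s\sigma_{s+e_i}}$ for $i=1,2$. The field consists of independent zigzag chains, and $\{\pm b(e_1-e_2)\}$ is a neighborhood of the restriction.
- *The 8-neighborhood.* In the square plaquette model on a rectangle with free boundary (see [4]), the products of the four spins around unit squares are independent. The product at the corners of a $b\times b$ square is the product of $b^2$ of them. So the restriction is again a plaquette model.

## 5 Conclusion

For finite-state nearest-neighbor fields with one symmetric, entrywise positive weight matrix, the loss of locality found in [14] does not require (H1) and (H2). On the lattices of Theorem 1 it occurs whenever the variables are not independent. It affects almost every site, and it costs a fixed amount of relative entropy per site at any fixed range.

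The result settles all symmetric subsampling lattices of the plane. Odd factors in dimension $d\ge3$ are not covered, because Lemma 3 is two-dimensional. Continuous state spaces are also not treated, and we have not decided whether the minimal graph is always complete.

## A Entropy Estimates

Let $P$ and $Q$ be positive distributions on a finite set of sites. Let $s_1,\dots,s_k$ be distinct sites, and let $N_j\subset M_j$ be sets containing none of them. Suppose the full conditional law of $X_{s_j}$ under $Q$ depends only on $N_j$. Then

$$\mathrm{KL}(P\|Q)\ \ge\ \sum_{j=1}^k I_P(X_{s_j};X_{M_j}\mid X_{N_j}).\tag{10}$$

To see this, apply the chain rule, revealing $s_1,\dots,s_k$ last. All terms are nonnegative. If $C_j\supset M_j$ is the set revealed before $s_j$, the term for $s_j$ is

$$-\mathbb E_P\log Q(X_{s_j}\mid X_{N_j})-H_P(X_{s_j}\mid X_{C_j})\ \ge\ H_P(X_{s_j}\mid X_{N_j})-H_P(X_{s_j}\mid X_{M_j}).$$

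**Lemma 1.** *Suppose the finite set $N\subset A\setminus0$ is not a neighborhood of $X_A$ under some translation-invariant Gibbs measure $\nu$. Then there is a constant $C$ with the following property. For every Gibbs field $P$ on a cube $B$ of side $m$, at most $Cm^{d-1}$ sites $s\in A\cap B$ have a law $P_s(\cdot\mid(A\cap B)\setminus s)$ that depends only on $s+N$.*

**Proof.** By martingale convergence, there is a finite $M$ with $N\subset M\subset A\setminus0$ and $\varepsilon=I_\nu(X_0;X_M\mid X_N)>0$.

Boundary conditions affect $O(m^{d-1})$ factors in (1), so $\nu(x_B)\le e^{C'm^{d-1}}P(x_B)$. The same bound holds for the marginals on $A\cap B$, whose divergence is thus at most $C'm^{d-1}$.

Among the sites to be counted, discard the $O(m^{d-1})$ for which $s+M\not\subset B$. From the others, select a fixed positive proportion for which the sets $s+(M\cup\{0\})$ are disjoint. By (10), at most $C'm^{d-1}/\varepsilon$ sites are selected. ■

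If $N$ is a neighborhood under some Gibbs measure, then the marginal of that measure on $B$ has order $m^d$ such sites. This proves (T).

The next lemma is a form of the classical identity between specific entropy and entropy given the past (compare [8]).

**Lemma 2.** *For a translation-invariant Gibbs measure, an $A$-invariant total order and any site $t$,*
$$\varepsilon(t):=\inf_{B\ni t\text{ finite}}I(X_t;X_{B^c}\mid X_{P_t})=0 .$$

**Proof.** For a cube $B$ of side $m$, the chain rule gives

$$H(X_B)\ge\sum_{t\in B}H(X_t\mid X_{P_t}),\qquad H(X_B\mid X_{B^c})=\sum_{t\in B}H(X_t\mid X_{P_t\cup B^c}).$$

Hence $\sum_{t\in B}\varepsilon(t)\le I(X_B;X_{B^c})$, which is $O(m^{d-1})$ by the Markov property. Since $\varepsilon$ is nonnegative and $A$-periodic, it vanishes. ■

## B Conditional Laws in Thin Domains

Let $d=2$, and let $u,v,a$ be as in §3.2.2.

**Lemma 3.** *Suppose $\Omega=\mathbb Z^2\setminus U$ meets each line $\{v=ja\}$ in at most $c$ sites, and let $J\subset\Omega$ be finite. There is a continuous kernel $p$, involving only the sites of $U$ adjacent to $\Omega$, with the following property. For every $\varepsilon>0$ there is a finite $B\subset\Omega$ such that*
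$$\|\lambda_J(\cdot\mid U')-p\|_{\rm TV}\le\varepsilon\quad\text{almost surely,}$$
*for every Gibbs measure $\lambda$ and every $U'$ with $U\subset U'\subset B^c$. In particular, $\lambda_J(\cdot\mid U)=p$.*

**Proof.** Choose $j_0$ with $|u|,|v|<j_0$ on $J$. For $k,h\ge j_0$, put $B=\Omega\cap\{|v|\le ka,\ |u|\le h\}$. Let $g_B(x)$ be the law of $X_J$ in $B$ with boundary condition $x$. Along an edge, each of $u$ and $v$ changes by at most one.

Suppose $x$ and $x'$ differ only on $\Omega\cap\{|v|>ka\}$. Couple the two fields by revealing the separating sets $B\cap\{|v|=ja\}$ for $j=k,k-1,\dots,j_0$. At each stage, the two revealed configurations can be made equal with probability at least $\eta^{2c}$. Once they are equal, the laws inside coincide. Hence

$$\|g_B(x)-g_B(x')\|_{\rm TV}\le(1-\eta^{2c})^{k-j_0}.$$

If $x$ and $x'$ differ only on $\Omega\cap\{|u|>h\}$, the same argument with the sets $B\cap\{|u|=j\}$ gives the bound $(1-\eta^{4ka+2})^{h-j_0}$.

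Choose first $k$ and then $h$ large. Then $g_B(x)$ varies by at most $\varepsilon$ when $x_U$ is fixed, uniformly in $x_U$. For finite $B'$ with $B\subset B'\subset\Omega$, the kernel $g_{B'}(x)$ is an average of kernels $g_B(x')$ with $x'_U=x_U$. So $g_B$ converges uniformly as $B\uparrow\Omega$. The limit $p$ is continuous and involves only the sites of $U$ adjacent to $\Omega$. Finally, $\lambda_J(\cdot\mid U')$ is also such an average, which gives the estimate. ■

## References

[1] M. BISKUP. – Reflection positivity and phase transitions in lattice spin models. – In *Methods of Contemporary Mathematical Statistical Physics*, Lecture Notes in Math. 1970, Springer, 2009.

[2] D. BROOK. – On the distinction between the conditional probability and the joint probability approaches in the specification of nearest-neighbour systems. – *Biometrika*, Vol. 51, 1964.

[3] C.J. BURKE and M. ROSENBLATT. – A Markovian function of a Markov chain. – *Ann. Math. Statist.*, Vol. 29, 1958.

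[4] P. CHLEBOUN, A. FAGGIONATO, F. MARTINELLI, and C. TONINELLI. – Mixing length scales of low temperature spin plaquettes models. – *J. Stat. Phys.*, Vol. 169, 2017.

[5] A.C.D. VAN ENTER, R. FERNÁNDEZ, and R. KOTECKÝ. – Pathological behavior of renormalization-group maps at high fields and above the transition temperature. – *J. Stat. Phys.*, Vol. 79, 1995.

[6] A.C.D. VAN ENTER, R. FERNÁNDEZ, and A.D. SOKAL. – Regularity properties and pathologies of position-space renormalization-group transformations. – *J. Stat. Phys.*, Vol. 72, 1993.

[7] S. FALLAT, S. LAURITZEN, K. SADEGHI, C. UHLER, N. WERMUTH, and P. ZWIERNIK. – Total positivity in Markov structures. – *Ann. Statist.*, Vol. 45, 2017.

[8] H. FÖLLMER. – On entropy and information gain in random fields. – *Z. Wahrsch. Verw. Gebiete*, Vol. 26, 1973.

[9] J. FRÖHLICH, R. ISRAEL, E.H. LIEB, and B. SIMON. – Phase transitions and reflection positivity I. – *Comm. Math. Phys.*, Vol. 62, 1978.

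[10] F.C. JENG. – Subsampling of Markov random fields. – *J. Visual Commun. Image Represent.*, Vol. 3, 1992.

[11] C. KESSLER. – Examples of extremal lattice fields without the global Markov property. – *Publ. Res. Inst. Math. Sci.*, Vol. 21, 1985.

[12] S. LAKSHMANAN and H. DERIN. – Gaussian Markov random fields at multiple resolutions. – In *Markov Random Fields: Theory and Applications*, Academic Press, 1993.

[13] J.M. PEÑA. – Faithfulness in chain graphs: the discrete case. – *Int. J. Approx. Reason.*, Vol. 50, 2009.

[14] P. PÉREZ and F. HEITZ. – *Restriction of a Markov random field on a graph and multiresolution image analysis.* – INRIA Research Report 2170, 1994.

[15] R.W. YEUNG, A. AL-BASHABSHEH, C. CHEN, Q. CHEN, and P. MOULIN. – On information-theoretic characterizations of Markov random fields and subfields. – *IEEE Trans. Inform. Theory*, Vol. 65, 2019.
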